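# Approximations to Stochastic Programs with Complete Fixed Recourse and $k$ Random Columns: The Optimal Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-stage linear programs with complete fixed recourse, dual feasible second stage and square integrable data. Let $k\ge1$ columns of the technology matrix be random, and let the other columns be constant and of rank at most $s$, where $s\ge1$. Right-hand sides and costs may be random as well. We prove that $N$ suitably selected and weighted scenarios approximate the expected recourse function, uniformly on a given bounded set, with error $O(N^{-1-1/(2s+2)})$ if $k=1$, $O(N^{-1}\log^\gamma N)$ for some $\gamma$ if $k=2$, and $O(N^{-1/2-3/(2k+2)})$ if $k\ge3$. In the worst case over such problems, the orders for $k\ne2$ are exact for selected scenarios, and for $k=2$, $s\ge2$ a logarithmic factor is unavoidable. The three exponents remain optimal when the scenarios may be placed freely.

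## I. Introduction

The subject of this paper is the problem

$$\min\{c'x+\psi(x)\mid x\in X\},\qquad \psi(x)=\int_\Omega Q(x,\omega)\,dP, \tag{1}$$

where $X\subset\mathbb R^n$ and

$$Q(x,\omega)=\Phi\big(b(\omega)-A(\omega)x,\;q(\omega)\big),\qquad \Phi(z,q)=\min\{q'\bar y\mid W\bar y=z,\ \bar y\ge0\}. \tag{2}$$

The recourse matrix $W$ is constant and has $m$ rows. Norms are Euclidean for vectors and spectral for matrices. We assume:

A.1) The system $W\bar y=z$, $\bar y\ge0$ is solvable for every $z\in\mathbb R^m$.

A.2) For every $\omega$, the vector $q(\omega)$ lies in the cone $K_W=\{q\mid \exists \pi: W'\pi\le q\}$.

A.3) The entries of $A$, $b$ and $q$ are square integrable.

A.4) $A(\omega)=(T(\omega),D)$, where $T$ has $k\ge1$ columns and $D$ is constant, of rank at most $s$, with $s\ge1$.

The first three assumptions are those of Kall [8]. The fourth only introduces notation, since $D$ may be void.

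A *selected $N$-point approximation* is a function

$$\psi_N(x)=\sum_{i=1}^Np_iQ(x,\omega_i),\qquad \omega_i\in\Omega,\quad p_i\ge0,\quad \sum p_i=1.$$

If the realizations $(A,b,q)(\omega_i)$ are replaced by arbitrary triples with $q\in K_W$, we call the approximation *free*. In either case (1) becomes a linear program when $X$ is polyhedral.

Kall [8, Theorem 6] replaces the data by a simple function and bounds the error by a multiple of the $L_2$-distance between the two. If the data have a density in $r$ dimensions, this distance is at least of order $N^{-1/r}$ [3]. Estimates by Fortet–Mourier metrics [16] meet the same barrier. Monte Carlo sampling gives the order $N^{-1/2}$ [17]. Heitsch, Leövey and Römisch [5] justify orders close to $N^{-1}$ for quasi-Monte Carlo rules, assuming constant $A$, independent densities, a geometric condition and small effective dimension. Henrion and Römisch [6] propose to minimize $\sup_X|\psi-\psi_N|$ directly, by semi-infinite programming. We determine the worst-case exponent of this minimal error.

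The closest results come from the approximation of zonoids. Matoušek [11] and Siegel [18] approximate mixtures of functions $|a'x|$ on the $d$-sphere, and of hinge functions of $d$ variables, by $N$ terms with error $O(N^{-1/2-3/(2d)})$. This order is optimal [2]; see [9] for affine versions and [14] for recent bounds in high dimension. In our terms these results concern a single recourse row, and their exponent is governed by the total number of variables.

Our aim is to show that, for an arbitrary recourse matrix, the number of random columns governs the exponent. Put

$$\alpha=1+\frac1{2s+2}\quad(k=1),\qquad \alpha=\frac12+\frac3{2k+2}\quad(k\ge2). \tag{3}$$

Under A.1)–A.4), Theorem 3 gives the error $O(N^{-\alpha})$ on bounded sets, with a power of $\log N$ only for $k=2$. Theorem 4 gives the lower bounds. The main interest lies in $s\ge2$. For $k\ge3$, any number of recourse rows and constant columns then leads to the same order as one row and one constant column.

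We shall use two known results. The first is the partial colouring theorem [10, Theorem 4], in the limiting form obtained from it by compactness.

**Theorem 1** (Lovett, Meka). *Let countably many nonzero $w_a\in\mathbb R^M$ and $t_a\ge0$ satisfy $\sum_a\exp(-t_a^2/(16\|w_a\|^2))\le M/16$. Then there is $y\in[-1,1]^M$, with at least $M/2$ coordinates equal to $\pm1$, such that $|w_a'y|\le t_a$ for all $a$.*

The second is the packing theorem [4, Corollary 1], applied to halfspaces.

**Theorem 2** (Haussler). *Let a probability measure be given on a family of open or closed halfspaces of $\mathbb R^p$, with $\emptyset$ and $\mathbb R^p$ allowed. Define the distance of two points as the measure of the halfspaces containing exactly one of them. Then a set with mutual distances at least $\varepsilon\in(0,1]$ has at most $C_p\varepsilon^{-p}$ points.*

The bound $p$ on the Vapnik–Chervonenkis dimension, which is needed here, comes from the following fact:

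(F) If affine functions $a_j$ have linearly dependent linear parts, some pattern of truth values of the inequalities $a_j>0$ does not occur.

Indeed, let $\sum\mu_ja_j$ be constant, with some $\mu_j>0$. If the constant is $\le0$, the pattern "$a_j>0$ iff $\mu_j>0$" is impossible. Otherwise "$a_j>0$ iff $\mu_j<0$" is impossible.

The combination of partial colouring with packing is due to Matoušek [11], and we treat unequal weights as Siegel [18] does. The additional work lies in handling several interacting kinks without paying for the constant columns.

## II. Preliminaries

The constants $C$, $c>0$ and $\gamma\ge0$ may change from line to line. They depend only on $W$, $k$, $s$, the column space of $D$, and the fixed parameters of the statement at hand. "Bounded" refers to such constants. Products of vectors in $\mathbb R^M$ are taken coordinatewise.

Give a constraint $|w'y|\le t$ on $y\in[-1,1]^M$ the *price* $\exp(-t^2/(16\|w\|^2))$, or $0$ if $w=0$. An equation has price at most 1. For each $\beta>0$, a constraint has price at most $C(\|w\|^2/t^2)^\beta$.

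For $F\subset\mathbb R^M$, let $\kappa(F,t)$ be the infimum of the total prices of countable systems of constraints which imply $|f'y|\le t$ for all $f\in F$. We call $t$ the *tolerance*. The following rules are immediate and will be used without comment.

- Passing to the closed absolutely convex hull of $F$ does not change $\kappa$.
- $\kappa(\bigcup F_a,t)\le\sum\kappa(F_a,t)$.
- $\kappa(F,\sum t_a)\le\sum\kappa(F_a,t_a)$ if every element of $F$ is a limit of finite sums with at most one term from each $F_a$.

A *ridge set of order $p$* is a set $\{(g_i(a_i(v)))_{i\le M}\mid v\in\mathbb R^p\}$, where the $a_i$ are affine, the $g_i$ are monotone, and $|g_i|\le1$. The next lemma is a weighted form of the multilevel decompositions familiar from range searching and discrepancy theory.

**Lemma 1.** *Let $V_1,\dots,V_r$ be ridge sets of order $p\ge1$, let $w\in\mathbb R^M$, $t>0$, and $\eta=\|w\|^2/t^2$. For every fixed $\beta>p$,*

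$$\kappa(wV_1\cdots V_r,\,t)\le C\min\{\eta^\beta,\ \eta^p\log^\gamma(2+\eta)\}.$$

*Proof.* We use induction on $r$; the case $r=0$ is a single constraint. For $f,\bar f\in V_r$,

$$\|w(f-\bar f)\|^2\le2\sum_iw_i^2\int_{-1}^1\big|1_{f_i>\theta}-1_{\bar f_i>\theta}\big|\,d\theta .$$

The sets $\{v\mid g_i(a_i(v))>\theta\}$ are halfspaces. By Theorem 2, $wV_r$ therefore has a net of radius $C2^{-l/2}\|w\|$ with at most $C2^{lp}$ points, for each $l\ge0$. Link every net point to a nearest point of the preceding net, or to $0$ if $l=0$. Each element of $wV_r$ is then a limit of sums of links, one from each level. Level $l$ has at most $C2^{lp}$ links, of squared norm at most $C2^{-l}\|w\|^2$.

Put $l_0=\max(0,\lfloor\log_2\eta\rfloor)$ and give level $l$ the tolerance $ct(1+|l-l_0|)^{-2}$. Apply the induction hypothesis with each link in place of $w$. The corresponding ratio is at most $C2^{-l}\eta(1+|l-l_0|)^4$.

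If $\eta<1$, the bound with exponent $\beta$ gives the total price $C\eta^\beta$. If $\eta\ge1$, that bound gives $C\eta^p$ for the levels $l>l_0$ together. The logarithmic bound gives $C\eta^p\log^\gamma(2+\eta)$ for each of the other $l_0+1$ levels. After enlarging $\gamma$, both assertions follow in either case. q.e.d.

Let $\ell_1,\dots,\ell_J$ be the rows of the inverses of all bases of $W$, regarded as linear forms. For $\sigma\in\{\pm1\}^J$ put $K_\sigma=\{z\mid\sigma_j\ell_j(z)\ge0\ \forall j\}$. Call $\sigma$ *$\delta$-admissible* for $z$ if $\sigma_j\ell_j(z)\ge-\delta$ for all $j$.

**Lemma 2.** *Let $q\in K_W$, $\|q\|\le1$.*

a) *On each $K_\sigma$, the function $\Phi(\cdot,q)$ equals a linear form $g_\sigma$ with $\|g_\sigma\|\le C$.*

b) *For any $\sigma,\bar\sigma$ there is an index set $I$, independent of $q$, such that $g_\sigma-g_{\bar\sigma}=\sum_{j\in I}\mu_j\ell_j$ with $|\mu_j|\le C$. If $\sigma$ and $\bar\sigma$ are both $\delta$-admissible for $z$, then $|\ell_j(z)|\le C\delta$ for $j\in I$.*

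*Proof.* a) Take a basis $B$ which is primal and dual feasible at a relative interior point of $K_\sigma$. No row of $B^{-1}$ changes sign on $K_\sigma$, so $B$ is primal feasible on all of $K_\sigma$. Put $g_\sigma(z)=q_B'B^{-1}z$.

b) Let $I$ index the $\ell_j$ which vanish on $K=K_\sigma\cap K_{\bar\sigma}$. The form $g_\sigma-g_{\bar\sigma}$ vanishes on $\operatorname{span}K=\bigcap_{j\in I}\ker\ell_j$, which gives the representation. By Hoffman's bound [7], the distance of a point from a nonempty polyhedron is at most a constant times the largest violation of its inequalities. Hence $\operatorname{dist}(z,K)\le C\delta$. q.e.d.

In particular, $\Phi(\cdot,q)$ has Lipschitz constant $C\|q\|$.

## III. Balancing Finitely Many Scenarios

Let $D_0$ be an $(m\times s)$-matrix whose nonzero columns form an orthonormal basis of the column space of $D$. For $v=(u,\chi)\in[0,1]^k\times[0,1]^s$ and $i=1,\dots,M$, consider

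$$f_i(v)=\Phi(z_i(v),q_i),\qquad z_i(v)=b_i-T_iu-\tau_iD_0\chi, \tag{4}$$

where $q_i\in K_W$, $\|q_i\|\le1$, $\|T_i\|\le1$, $0<\tau_i\le1$, and $b_i$ is arbitrary. Let $F$ be the set of all vectors $(f_i(v))_{i\le M}$, and let $g_{i\sigma}$ be the forms of Lemma 2 for $q_i$. We can write

$$\ell_j(z_i(v))=\tau_i\big(c_{ij}(u)-\theta_j(\chi)\big), \tag{5}$$

where $c_{ij}$ is affine and $\theta_j(\chi)=\ell_j(D_0\chi)$ does not depend on $i$. The *true sign* for $(i,j)$ is $+1$ if (5) is positive, and $-1$ otherwise.

**Lemma 3.** *Let $k=1$ and $d=s+1$. For every integer $L\ge1$,*

$$\kappa\big(F,\,C\sqrt M\,2^{-(d+1)L/2}\big)\le C2^{dL}.$$

*Proof.* Almost everywhere, $\nabla f_i$ is a polynomial with bounded coefficients in the indicators of the inequalities $\theta_j(\chi)<c_{ij}(u)$. Suppose that the forms $\theta_j$ in some monomial are linearly dependent. For fixed $u$, fact (F) shows that a product of these indicators and their complements vanishes. Expanding it expresses the monomial by shorter ones. (These are the Varchenko–Gelfand relations.) Repeating this, we obtain

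$$\nabla f_i=\sum_BG_{iB},\qquad G_{iB}(u,\chi)=\mu_{iB}(u)\prod_{j\in B}1_{\theta_j(\chi)<c_{ij}(u)} .$$

Here $B$ runs over the index sets with independent $\theta_j$, and the $\mu_{iB}$ are bounded measurable vector functions.

For each $B$, choose affine coordinates for $\chi$ in which each $\theta_j$, $j\in B$, depends on its own single coordinate, and in which the domain lies in the unit cube. Expand $G_{iB}=\sum_\lambda G_{iB\lambda}$ in the tensor Haar system, with *types* $\lambda=(\lambda_0,\dots,\lambda_s)$ and $\lambda_0$ belonging to $u$. In one variable, level 0 consists of the constants. Level $l\ge1$ consists of the functions which are constant on dyadic intervals of length $2^{-l}$ and have mean zero on those of length $2^{1-l}$. Thus $G_{iB\lambda}$ is constant on each of $2^{|\lambda|}$ boxes, where $|\lambda|=\sum\lambda_p$.

Each Haar component of the indicator of a half-line is bounded by 1 and is nonzero on at most two intervals. Averaging over $u$, we see that above each $u$-interval the norms of the values of $G_{iB\lambda}$ have a bounded sum. Consequently the coordinates of the values of $\sum_iy_iG_{iB\lambda}$ are $d2^{|\lambda|}$ numbers $w'y$, with

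$$\sum\|w\|^2\le CM2^{\max\lambda}. \tag{6}$$

Put $e=\sum y_if_i$, $\delta=2^{-L}$ and $a=\max(0,\max\lambda-L)$. We impose the following constraints.

1. The function $e$ has mean zero on every dyadic cube of side $\delta$.
2. If $|\lambda|\le dL-a$, all the numbers $w'y$ of type $\lambda$ vanish.
3. Otherwise they have modulus at most $t_a=\sqrt M\,2^{(1-d)L/2+3a/4}$.

Condition 1 and the types with $a=0$, which all fall under condition 2, require $C2^{dL}$ equations. For $a\ge1$, the nonnegative integers $L+a-\lambda_p$ have sum $d(L+a)-|\lambda|$. Hence at most $C(a+a')^d$ types have $|\lambda|=dL-a-a'$ with $a'\ge0$, and at most $Ca^d$ types fall under condition 3. By (6), the total price is at most

$$C2^{dL}+C\sum_{a\ge1,\,a'\ge0}(a+a')^d2^{dL-a-a'}+C\sum_{a\ge1}a^d\,M2^{L+a}t_a^{-2}\le C2^{dL}.$$

Let $v$ lie in the dyadic cube $V$ of side $\delta$, and put $V_r=v+r(V-v)$. By condition 1,

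$$e(v)=\int_0^1\frac1{|V_r|}\int_{V_r}\frac{(v-\bar v)'}{r}\,\nabla e(\bar v)\,d\bar v\,dr .$$

On $V_r$, the factor $(v-\bar v)/r$ is bounded by $C\delta$ and has Lipschitz constant $1/r$. A component under condition 3 is bounded by $Ct_a$. Along lines of one fixed direction, it has mean zero on consecutive segments of length at most $C2^{-a}\delta$. On each such line, subtract a constant from the factor on every complete segment in $V_r$, and estimate the two end pieces directly. This bounds the contribution of the component to the mean over $V_r$ by $C\delta t_a\min(1,2^{-a}/r)$.

The Haar series converges in $L_2$, so these bounds may be added. Integration over $r$ gives

$$|e(v)|\le C\sum_{a\ge1}a^d(1+a)2^{-a}\delta\,t_a\le C\sqrt M\,2^{-(d+1)L/2}.\qquad\text{q.e.d.}$$

**Lemma 4.** *Let $k\ge2$ and $d=k+1$. For every integer $L\ge1$,*

$$\kappa\big(F,\,C\sqrt M\,2^{-3L/2}L^\gamma\big)\le C2^{dL}L^\gamma,$$

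*and $\gamma=0$ if $k\ge3$.*

*Proof.* By continuity, only points $u\in[0,1)^k$ with dyadic rational coordinates need be considered. After an arbitrarily small change of the $b_i$, the numbers $c_{1j}(u),\dots,c_{Mj}(u)$ are distinct for every such $u$ and every $j$. This change is absorbed in the tolerance, because $|y_i|\le1$.

Rank these numbers in decreasing order. Let $H_j(u,\nu)$, $0\le\nu\le M$, be the set of indices with rank at most $\nu$. It equals $\{i\mid c_{ij}(u)>\theta\}$ for a suitable $\theta$. Given $v=(u,\chi)$, define $\nu_j$ so that $H_j(u,\nu_j)$ is the set of indices with positive true sign.

*Step 1: Approximate signs.* Let $u_l$ be the lower corner of the half-open dyadic cube of side $2^{-l}$ containing $u$. Replacing $u$ by $u_l$ changes (5) by at most $C_02^{-l}$. For $l\ge1$ define

$$\sigma^l_{ij}=\begin{cases}\operatorname{sign}\ell_j(z_i(u_l,\chi))&\text{if }|\ell_j(z_i(u_l,\chi))|>C_02^{-l},\\ +1&\text{otherwise, if } i\in H_j(u_l,\nu_j),\\ -1&\text{otherwise, if } i\notin H_j(u_l,\nu_j).\end{cases}$$

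Let $\sigma_i^0$ be the true sign vector at the origin. Then $\sigma_i^l$ is $C2^{-l}$-admissible for $z_i(v)$, for all $l\ge0$. For $l\ge1$, the sign $\sigma^l_{ij}$ can differ from the true one only if $i\in H_j(u,\nu_j)\,\triangle\,H_j(u_l,\nu_j)$.

Put $f_i^l(v)=g_{i\sigma_i^l}(z_i(v))$. By Lemma 2, $f^l_i(v)\to f_i(v)$. The vector $f^0(v)$ is affine in $v$, so $k+s+1$ equations ensure $y'f^0(v)=0$. Changing the $J$ signs one at a time, write

$$f^l(v)-f^{l-1}(v)=\sum_{j=1}^J\Delta_{lj}(v).$$

The intermediate sign vectors are again $C2^{-l}$-admissible. From now on $j$ is fixed.

*Step 2: The form of the increments.* We claim that $\Delta_{lj}(v)$ is a combination, with boundedly many bounded coefficients, of vectors

$$2^{-l}\,w\,\Pi. \tag{7}$$

Here $w\in[-1,1]^M$ is taken from a list of bounded length, and $\Pi$ is a product of boundedly many factors. Each factor has entries $g_i(c_{ij'}(\bar u)-\theta)$, with $\bar u\in\{u_l,u_{l-1}\}$, $\theta\in\mathbb R$, and $g_i$ monotone and bounded by 1. The list and the boundedly many possible families $(g_i)$ do not depend on $v$.

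To see this, split the coordinates according to the two sign vectors $\sigma,\bar\sigma$ being compared. By Step 1, the indicator of each case is a polynomial in such factors; the signs $\sigma^0$ only contribute to $w$. On that case, Lemma 2 b) writes the increment as a sum of fixed bounded multiples of

$$\ell_{j'}(z_i(v))=\ell_{j'}(z_i(u_l,\chi))-\ell_{j'}(T_i(u-u_l)),\qquad j'\in I.$$

The first term on the right has modulus at most $C2^{-l}$ there. It may therefore be truncated at this bound, and it becomes $C2^{-l}$ times an allowed factor. The second term is a combination of $k$ fixed bounded vectors, with coefficients of modulus at most $2^{-l}$. This proves the claim.

As $(\bar u,\theta)$ varies, each factor stays in a ridge set of order $d$. Once $u_l$ is fixed, it stays in a ridge set of order 1. Let $U$ be a dyadic cube of side $2^{1-l}$, which allows $2^k$ values of $u_l$, and let $S\subset\{1,\dots,M\}$. Lemma 1 gives, for fixed $\beta>1$,

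$$\kappa\big(\{\Delta_{lj}(v)\mid u\in U,\ \operatorname{supp}\Delta_{lj}(v)\subset S\},\,t\big)\le C\min\{\eta^\beta,\eta\log^\gamma(2+\eta)\},\qquad \eta=\frac{4^{-l}|S|}{t^2}. \tag{8}$$

For $l\ge2$, let $h,h_1,h_2$ be the indicator vectors of $H_j(u,\nu_j)$, $H_j(u_l,\nu_j)$, $H_j(u_{l-1},\nu_j)$. The increment vanishes where all three agree. Hence

$$\Delta_{lj}(v)=\big[(h-h_1)^2+(h-h_2)^2-(h-h_1)(h-h_2)\big]\,\Delta_{lj}(v). \tag{9}$$

*Step 3: Counting changes of rank.* For a cube $U$ as above, let $I_i(U)$ be the smallest interval containing all ranks of $i$ for $u\in U$. Put

$$S(U,\nu)=\{i\mid[\nu,\nu+1]\subset I_i(U)\}.$$

For $u\in U$, this set with $\nu=\nu_j$ contains the supports of $h-h_1$, $h-h_2$ and $\Delta_{lj}(v)$.

The length of $I_i(U)$ is at most the number of hyperplanes $c_{ij}=c_{i'j}$ meeting $U$. A hyperplane meets at most $C2^{l(k-1)}$ cubes, so

$$\sum_U\sum_i\operatorname{length}I_i(U)\le CM^22^{l(k-1)}. \tag{10}$$

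Let $\varepsilon\le1$ be a power of 2 with $\varepsilon M\ge1$. Divide $\{0,\dots,M\}$ into consecutive *blocks* $Z$ of $\lceil\varepsilon M\rceil$ integers, the last possibly shorter. Say that $(U,\nu)$ has *size $\varepsilon$* if $\varepsilon M/2<|S(U,\nu)|\le\varepsilon M$. We need two facts.

(i) *For given $U$ and $Z$, the sets $S(U,\nu)$ with $\nu\in Z$ and $|S(U,\nu)|\le\varepsilon M$ have a union of at most $3\varepsilon M$ elements.*

Let $\nu^-$ and $\nu^+$ be the extreme such $\nu$. An element of the union lies in $S(U,\nu^-)\cup S(U,\nu^+)$, or else its rank at the corner of $U$ lies in $(\nu^-,\nu^+]$. The second case covers fewer than $\varepsilon M$ elements.

(ii) *With $\mu=2^l\varepsilon$, at most $C2^{dl}\min(\mu^{-1},\mu^{-2})$ pairs $(U,Z)$ contain a pair $(U,\nu)$ of size $\varepsilon$.*

The bound with $\mu^{-1}$ counts all pairs. For the other bound, let $(U,\nu)$ have size $\varepsilon$. The intervals $I_i(U)$, $i\in S(U,\nu)$, contain $[\nu,\nu+1]$ and also the distinct ranks at the corner of $U$. Their intersections with the window $[\nu-\varepsilon M,\nu+1+\varepsilon M]$ therefore have total length at least $|S(U,\nu)|^2/4\ge(\varepsilon M)^2/16$. Windows taken from different blocks have bounded overlap, and (10) gives the assertion.

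*Step 4: Applying (8).* Put $R=2^{|l-L|}$ and give $\Delta_{lj}$ the tolerance

$$t_l=\sqrt M\,2^{-3L/2}R^{-1/8},$$

except that the factor $R^{-1/8}$ is omitted if $k=2$ and $l\le L$. These tolerances have the sum required in the lemma.

Classify the points $v$ by the size $\varepsilon$ of $(U,\nu_j)$ and by the pair $(U,Z)$. By (i), we can apply (8) to each class with $\eta\le3\mu8^{-l}M/t_l^2$, and (ii) counts the classes. For $l=1$ we use (8) with $S=\{1,\dots,M\}$, which gives the same bound as $\mu=1$. Sums over $\mu$ run over powers of 2.

Let $l\le L$ and $k\ge3$. Then $\eta\le3\mu R^{13/4}$ and $d\ge4$. With $\beta=6/5$, the price of level $l$ is at most

$$C2^{dL}R^{-d}\sum_\mu\min(\mu^{-1},\mu^{-2})\,\mu^{6/5}R^{39/10}\le C2^{dL}R^{-1/10}.$$

Let $l\le L$ and $k=2$. Then $\eta\le3\mu R^3$ and $d=3$. The values $\mu<R^{-3}$ contribute $C2^{3L}$, by the bound with $\beta=6/5$. There are at most $CL$ other values, since $\mu\le2^l$. Each contributes $C2^{3L}L^\gamma$, by the logarithmic bound.

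Let $l>L$. Then $\eta\le3\mu$, and the values $\mu>R^{2d}$ contribute at most

$$C2^{dL}R^d\sum_{\mu>R^{2d}}\mu^{-4/5}\le C2^{dL}R^{-1}.$$

It remains to obtain the price $C2^{dL}R^{-1}$ for $l>L$ and for the points $v$ with

$$|S(U,\nu_j)|\le\varepsilon M,\qquad\text{where now }\ \varepsilon=\min(1,R^{2d}2^{-l}). \tag{11}$$

We may suppose $\varepsilon M\ge1$, since otherwise these increments vanish. Note that $1\le\varepsilon2^L\le R^{2d}$.

*Step 5: The remaining increments.* A *cell* is a pair $(U',Z)$, where $U'$ is a dyadic cube of side $\varepsilon$ and $Z$ is a block for this $\varepsilon$. Every cube $U$ lies in one $U'$. Associate with a cell the indicator vectors of the sets $H_j(u,\nu)$, $u\in U'$, $\nu\in Z$. For $a\ge0$, let $\mathcal N_a(U',Z)$ be a maximal subfamily with mutual Hamming distances greater than $2^{-a}\varepsilon M$. Then

$$\sum_{(U',Z)}|\mathcal N_a(U',Z)|\le C(2^{-a}\varepsilon)^{-d}. \tag{12}$$

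To prove this, represent each set by a point $(u,\theta)\in\mathbb R^d$. The sum of $\|u-\bar u\|_1$ and the Hamming distance divided by $M$ is $d$ times a distance of the kind in Theorem 2. Sort the cells into $2^d$ classes by the parities of their $d$ indices. For two different cells of one class, either the cubes are at least $\varepsilon$ apart, or the cardinalities $\nu$ differ by more than $\varepsilon M$. So all net points of one class are $2^{-a}\varepsilon$-separated, and Theorem 2 gives (12).

Call a cell *crowded* if $|\mathcal N_0|>R^{2d(d+1)+1}$. By (12) there are at most $C2^{dL}R^{-2d(d+1)-1}$ crowded cells. Each contains at most $R^{2dk}$ cubes $U$. For each such cube, (i) and (8) with $\beta=2$ give the price $CR^{4d}$. Since $2dk+4d=2d(d+1)$, the crowded cells cost at most $C2^{dL}R^{-1}$.

In a cell which is not crowded, link each point of $\mathcal N_a$, $a\ge1$, to a nearest point of $\mathcal N_{a-1}$. Every vector of the cell belongs to $\mathcal N_a$ for large $a$. Following the links leads from it to a root in $\mathcal N_0$ at Hamming distance at most $2\varepsilon M$.

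Next consider all pairs in $\mathcal N_0$ at distance at most $5\varepsilon M$. Following the greedy spanner construction [1], inspect them in turn. Keep a pair as an edge unless it is already joined by a path of at most $2\log_2|\mathcal N_0|+2$ kept edges. Fewer than $2|\mathcal N_0|$ edges are kept. Otherwise there would be a subgraph of minimum degree at least 3, and hence a cycle of length at most $2\log_2|\mathcal N_0|+2$. Call the kept edges links of level 0.

Regard links as difference vectors. By (12), all these cells together have at most $C(2^{-a}\varepsilon)^{-d}$ links of level $a$, each of squared norm at most $C2^{-a}\varepsilon M$.

Under (11), the vectors $h,h_1,h_2$ belong to one cell, and $h$ is within $\varepsilon M$ of the other two. The corresponding roots are thus within $5\varepsilon M$. It follows that each of $h-h_1$ and $h-h_2$ is a signed sum of at most $C\log R$ links of level 0 and at most two links of each level $a\ge1$.

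The vectors $h,h_1,h_2$ lie in a ridge set of order $d$. By (7) and (9), $\Delta_{lj}(v)$ is therefore a bounded combination of vectors $2^{-l}(h-h_1)w\Pi$ and $2^{-l}(h-h_2)w\Pi$, with $\Pi$ a product from ridge sets of order $d$. Substitute the links. Apply Lemma 1 to the weight $2^{-l}w$ times a link of level $a$, with tolerance $ct_l/((a+1)^2\log R)$. The ratio is

$$\eta\le C\,(2^{-a}\varepsilon2^L)\,(a+1)^4R^{-7/4}\log^2R .$$

With $\beta=d+1/(2d)$, the total price is at most

$$C2^{dL}(\varepsilon2^L)^{1/(2d)}\big(R^{-7/4}\log^2R\big)^\beta\sum_{a\ge0}2^{-a/(2d)}(a+1)^{4\beta}\le C2^{dL}R^{-1}.$$

Summation over $l$ and $j$ completes the proof. q.e.d.

## IV. Error Bounds

Put $\Lambda=\int_\Omega\|q(\omega)\|\,\|A(\omega)\|\,dP$. This is finite by A.3).

**Theorem 3.** *Assume* A.1)–A.4) *and define $\alpha$ by* (3). *For every $\rho>0$ and $N\ge3$ there is a selected $N$-point approximation with*

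$$\sup_{\|x\|\le\rho}|\psi(x)-\psi_N(x)|\le C\rho\Lambda\,N^{-\alpha}(\log N)^\gamma .$$

*Here $\gamma=0$ if $k\ne2$. The constants depend only on $W$, $k$, $s$ and the column space of $D$.*

*Proof.* Choosing $L$ as large as possible in Lemma 3 or Lemma 4, we get for all sufficiently large $E$

$$\kappa\big(F,\,C\sqrt M\,E^{1/2-\alpha}(\log E)^\gamma\big)\le E, \tag{13}$$

with $\gamma=0$ for $k\ne2$.

By Richter's theorem [15], the mean of an integrable $\mathbb R^p$-valued function is a convex combination of at most $p+1$ of its values. Apply it to $\|q\|\|A\|$ and $Q(0,\cdot)$. We obtain three scenarios which reproduce $\Lambda$ and $\psi(0)$. Both recourse functions have Lipschitz constant $C\Lambda$, so the error is at most $C\rho\Lambda$. This settles bounded $N$ and the case $\Lambda=0$.

Using instead $Q(x,\cdot)$ for all $x$ in a fine net of the ball, we obtain a finite selected distribution with the same $\Lambda$ and arbitrarily small error. We now reduce its support.

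Suppose that the current distribution has $N'>N$ atoms, with probabilities $p_i$ and data $A_i,b_i,q_i$. Choose $M=\lceil N'/2\rceil$ atoms with $p_i\|q_i\|\|A_i\|\le2\Lambda/M$. For $x=(x^{(1)},x^{(2)})$ in the ball, we can write

$$x^{(1)}=\rho(2u-\mathbf 1),\qquad Dx^{(2)}=\rho\|D\|D_0(2\chi-\mathbf 1)$$

with $(u,\chi)$ in the unit cube. Since $\Phi$ is positively homogeneous in each argument,

$$\frac{M}{4\rho\Lambda}\,p_iQ(x,\omega_i)=\Phi\Big(\frac{b_i-A_ix}{2\rho\|A_i\|},\ \frac{Mp_i\|A_i\|}{2\Lambda}\,q_i\Big).$$

This has the form (4), with $\tau_i=\|D\|/\|A_i\|$, or $\tau_i=1$ if $D$ is zero or void. An atom with $A_i=0$ contributes a constant, and for it we put $f_i=0$.

Take a system given by (13) with $E=M/32$, and add the equations

$$\sum y_ip_i=0,\qquad \sum y_ip_i\|q_i\|\|A_i\|=0,\qquad \sum_{A_i=0}y_ip_iQ(0,\omega_i)=0 .$$

For large $M$, Theorem 1 provides a solution $y$. After a change of sign, at least $M/4$ of its coordinates equal $-1$. Replace $p_i$ by $(1+y_i)p_i$ on the chosen atoms. The result is a probability distribution with the same $\Lambda$ and at most $7N'/8$ atoms. On the ball, the recourse function changes by at most $C\rho\Lambda M^{-\alpha}(\log M)^\gamma$.

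Repeat until at most $N$ atoms remain. The numbers of atoms decrease geometrically, so the errors add up to the stated bound. q.e.d.

If $X$ is a nonempty compact subset of the ball, the same bound holds for the optimal value of (1). Every solution of the approximating problem is then optimal for (1) within twice this bound.

Kall's estimate holds on all of $\mathbb R^n$ and grows linearly in $\|x\|$. We can recover that form at a logarithmic cost.

**Corollary 1.** *Assume* A.1)–A.4) *and put $\Lambda_1=\int\|q\|(\|A\|+\|b\|)\,dP$. There is a constant $\gamma_1$ such that, for every $N\ge3$, some selected $N$-point approximation satisfies*

$$|\psi(x)-\psi_N(x)|\le C\Lambda_1(1+\|x\|)\,N^{-\alpha}(\log N)^{\gamma_1}\qquad\text{for all }x\in\mathbb R^n.$$

*Proof.* Repeat the preceding proof with $\|q\|(\|A\|+\|b\|)$ in place of $\|q\|\|A\|$. In each reduction, combine the systems for all radii $\rho=1,2,4,\ldots\le2N^2$, taking $E=cM/\log N$ for each. This proves the estimate for $\|x\|\le N^2$.

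Replacing $b$ by $0$ turns $e=\psi-\psi_N$ into a positively homogeneous function and changes it by at most $C\Lambda_1$. For $\|x\|>N^2$ we therefore have

$$|e(x)|\le\|x\|N^{-2}\big(|e(N^2x/\|x\|)|+C\Lambda_1\big).$$

Since $\alpha<2$, the assertion follows. q.e.d.

## V. Lower Bounds

Fix $k,s\ge1$ and take $m=s$, $n=k+s$, $W=(\mathbf 1,-I)$ and $q=(1,0,\dots,0)'$. Then $\Phi(z,q)=\max(0,z_1,\dots,z_s)$. Let $D=I$ and $T=e_1a'$, where $e_1$ is the first unit vector. The random data are $\xi=(a,b)\in[0,1]^{k+s}$. For $x=(u,\chi)$,

$$Q(x,\xi)=\max\big(0,\ b_1-a'u-\chi_1,\ b_2-\chi_2,\ \dots,\ b_s-\chi_s\big). \tag{14}$$

Every distribution of $\xi$ satisfies A.1)–A.4), with $\Lambda\le C$. Put $\gamma_0=(s-1)/2$ if $k=2$, and $\gamma_0=0$ otherwise.

**Theorem 4.** *There are $\rho,c>0$, depending only on $k$ and $s$, such that the following holds for* (14) *and every $N\ge3$.*

a) *For some distribution on a finite set $\Omega$, every selected $N$-point approximation has*

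$$\sup_{\|x\|\le\rho}|\psi(x)-\psi_N(x)|\ge cN^{-\alpha}(\log N)^{\gamma_0}.$$

b) *For some finite distribution, every free $N$-point approximation has*

$$\sup_{\|x\|\le\rho}|\psi(x)-\psi_N(x)|\ge c(N\log N)^{-\alpha}.$$

*Proof.* We use the Fourier method of discrepancy theory, due to Roth and Beck (see [12]), on a lattice of the kind used in Frolov's cubature.

The integers of a totally real number field of degree $k+s$ form a lattice in $\mathbb R^{k+s}$ whose nonzero points have coordinate product of modulus at least 1. A dilate of it contains points $\xi_1,\dots,\xi_M$ in the unit cube such that each difference $\xi_i-\xi_{i'}$, $i\ne i'$, has coordinate product of modulus at least $c/M$.

For $y\in\mathbb R^M$ put $\hat y(\theta,\zeta)=\sum_iy_i\exp(\sqrt{-1}\,(\theta'b_i-\zeta'a_i))$. If $C_1$ is large enough, every axis-parallel box $\Theta$ of volume at least $C_1M$ satisfies the Ingham type inequality

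$$\int_\Theta|\hat y|^2\ge c\,|\Theta|\,\|y\|^2. \tag{15}$$

To see this, take a fixed smooth nonzero function with values in $[0,1]$ and support in the unit cube. Transplant it to $\Theta$, use it as a weight, and expand the square. After their coordinates are multiplied by the side lengths of $\Theta$, the points $\xi_i$ are $(cC_1)^{1/(k+s)}$-separated. The Fourier transform of the weight decays rapidly. For large $C_1$, the off-diagonal row sums of the quadratic form are therefore at most half of its diagonal entries, and (15) follows.

Let $e(x)=\sum y_iQ(x,\xi_i)$, and let $\|e\|_\infty$ be its supremum norm on the ball of radius $\rho$. We show that

$$\|e\|_\infty\ge cM^{1/2-\alpha}(\log M)^{\gamma_0}\|y\|. \tag{16}$$

The derivative of $\Phi$ in the direction $\mathbf 1$ is $1-\prod_p1_{z_p<0}$. Differentiating this once in each coordinate gives $\pm\delta_0$. For $h\in[0,1]^{s+1}$, take successive differences of $\Phi$ with steps $h_0\mathbf 1,h_1e_1,\dots,h_se_s$. The result is supported in $[-2,0]^s$, and its Fourier transform has modulus

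$$\prod_{p=0}^s\Big|\frac{2\sin(h_p\theta_p/2)}{\theta_p}\Big|,\qquad\theta_0=\theta_1+\dots+\theta_s .$$

For $u\in[0,1]^k$, the corresponding difference of $e(u,\cdot)$ is supported in a fixed bounded set. If $\rho$ is large enough, it is bounded by $2^{s+1}\|e\|_\infty$. Apply Plancherel's theorem and integrate over $h$ and $u$. Since $\int_0^14\sin^2(ht/2)\,dh\ge1$ for $t\ge2$, we get

$$\|e\|_\infty^2\ge c\int_{[2,\infty)^s}\int_{[0,1]^k}\frac{|\hat y(\theta,\theta_1u)|^2}{(\theta_0\theta_1\cdots\theta_s)^2}\,du\,d\theta .$$

Consider a box $R_p\le\theta_p<2R_p$, where the $R_p$ are powers of 2 with $2\le R_p\le R_1$. Substitute $\zeta=\theta_1u$, which covers $[0,R_1]^k$. By (15), the box contributes at least

$$\frac{c\,\|y\|^2}{R_1^3R_2\cdots R_s},\qquad\text{provided that }R_1^{k+1}R_2\cdots R_s\ge C_1M.$$

For $k=1$, take all $R_p$ equal and of order $M^{1/(s+1)}$. For $k\ge3$, take $R_2=\dots=R_s=2$ and $R_1$ of order $M^{1/(k+1)}$. For $k=2$, choose $R_2,\dots,R_s\le2M^{1/(s+2)}$ arbitrarily, and take the least $R_1$ satisfying the proviso. If $C_1\ge2^{s+2}$, this $R_1$ is the largest of the $R_p$. We thus obtain at least $c(\log M)^{s-1}$ disjoint boxes, each contributing $c\|y\|^2/M$. This proves (16) in all cases.

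a) Take the uniform distribution on $M=2N$ such points. A selected approximation omits at least $N$ of them. The difference $y$ of the two probability vectors thus has $\|y\|\ge\sqrt N/M$, and (16) applies.

b) We compare a packing of distributions with the number of possible sign patterns, a standard use of Warren's theorem. Let $M=\lceil C_2N\log N\rceil$, with $C_2$ large. A greedy choice gives $2^{cM}$ subsets of $\lfloor M/2\rfloor$ points whose mutual symmetric differences have at least $cM$ elements.

By (16), the recourse functions of the uniform distributions on these subsets are $2\delta$-separated on the ball, with $\delta=cM^{-\alpha}$. They are uniformly bounded and uniformly Lipschitz. Hence they are $\delta$-separated on a fixed grid of at most $M^C$ points.

Suppose that each has a free approximation with error at most $\delta/4$. Then these approximations have different sign patterns of the numbers $\psi_N(x)-t$, where $x$ runs over the grid and $t$ over the multiples of $\delta/8$ in a bounded interval.

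A free approximation is described by $CN$ real parameters. By [13, Theorem 6.2.1], $r$ polynomials of degree at most 3 in $p$ variables have at most $(150r/p)^p$ sign patterns, for $r\ge p\ge2$. The signs of at most $M^C$ linear forms in the parameters determine a primal and dual feasible basis for each scenario at each grid point. Once these bases are fixed, the numbers $\psi_N(x)-t$ are at most $M^C$ polynomials of degree at most 3.

Two applications of the bound give $2^{cM}\le M^{CN}$, with $c$ and $C$ independent of $C_2$. This is false for large $C_2$. So one of the distributions has error greater than $\delta/4$ for every free approximation. q.e.d.

## VI. Final Remarks

Kall [8] points out that discretizing 50 random variables separately produces an unmanageable program. Theorem 3 shows that their number need not enter the exponent. If $A$ has three random columns, the error is $O(N^{-7/8})$ for any number of constant columns and any joint distribution of those three columns, $b$ and $q$. After an orthogonal change of variables, the theorem also applies whenever $A(\omega)x$ is nonrandom for all $x$ in a subspace of codimension $k$.

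The constants depend on $W$ and may be very large. Theorem 3 asserts the existence of good scenarios, whereas Kall's estimate applies to any given simple function. The lower bounds are worst-case statements: they use one recourse matrix for each $s$, and distributions which depend on $N$.

Two logarithmic gaps remain. For $k=2$ we have not determined the correct power of $\log N$, although for selected scenarios it is at least $(s-1)/2$. For free scenarios, Theorem 4 b) fixes the exponent but leaves room for a logarithmic gain.
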